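\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{assume}{Assumption}[subsection]
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{prop}{Proposition}[subsection]
\newtheorem{rem}{Remark}[subsection]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks

\begin{document}

\title{{\bf Optimal rate and efficient limit theorem for covariance estimation without time stamps}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SIML estimator sees each price series only through the order of its ticks. We ask how well integrated covariance can be estimated from such data, when the assets are observed with independent microstructure noise at nonsynchronous, exogenous and unknown times. We prove two results for spot covariances that stay away from zero. First, the rate $n^{-1/4}$, which is optimal with time stamps, is attained without them. There is no logarithmic loss, and the bound is uniform over all sampling schemes whose local tick frequency is bounded above and below. This result assumes bounded coefficients, mean-square $1/2$-H\"older volatility, sub-Gaussian noise and a covariance of known sign. Second, suppose that the tick frequencies are H\"older continuous of some known positive order, the volatility is continuous and nondegenerate, and the noise has four moments. We then construct an estimator with a stable mixed-normal limit whose variance is given by the Cram\'er--Rao bound of the Gaussian model with exact time stamps.
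\end{abstract}

\section{Introduction}

\subsection{Nonsynchronous data under microstructure noise: a literature review}

Let $W$ be a $d$-dimensional Wiener process on a complete probability space, and let $\{\mathcal F_t\}_{0\le t\le1}$ be its augmented natural filtration. The efficient prices form a $J$-dimensional It\^o process
\[
X_t=X_0+\int_0^tb(s)\,ds+\int_0^t\sigma(s)\,dW_s,\qquad \Sigma:=\sigma\sigma^\top,
\]
with progressively measurable coefficients. Asset $j$ is observed at times $0\le t_0^j<\dots<t^j_{n_j}\le1$, and its recorded prices are
\begin{equation}\label{eq:model}
Y_k^j=X^j_{t_k^j}+v_k^j,\qquad k=0,\dots,n_j .
\end{equation}
The $v_k^j$ are centered, mutually independent and independent of $W$. Their law depends only on $j$ and has variance $\nu_j$. The times are deterministic; random times independent of $(W,v)$ are covered by conditioning. Put $n:=n_1+1$ and $\Delta Y_k^j:=Y_k^j-Y^j_{k-1}$. The target is $\int_0^1\Sigma(s)\,ds$.

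When the times are recorded, this problem is well understood. Without noise, Hayashi and Yoshida \cite{HY} sum the products $\Delta Y^1_k\Delta Y^2_l$ over all pairs of overlapping intervals. With noise, the best possible rate is $n^{-1/4}$, by Gloter and Jacod \cite{GJ} for variances and Bibinger \cite{Bi} for covariances. It is attained, for instance, by the pre-averaged Hayashi--Yoshida estimator \cite{CKP,CPV}.

The best constant was found by Rei\ss{} \cite{Re} for $J=1$, and by Bibinger, Hautsch, Malec and Rei\ss{} \cite{BHMR} in general. If asset $j$ has about $n\mu_j(t)$ ticks per unit time near $t$, set
\begin{equation}\label{eq:Xi}
H:=\diag(\nu_j/\mu_j),\qquad \Xi:=H^{1/2}\bigl(H^{-1/2}\Sigma H^{-1/2}\bigr)^{1/2}H^{1/2}.
\end{equation}
Let $G$ be a symmetric matrix. For deterministic volatility and Gaussian noise, the Cram\'er--Rao bound for $\int_0^1\tr(G\Sigma)\,ds$ is asymptotically $n^{-1/2}\mathcal V(G)$, where
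\begin{equation}\label{eq:bound}
\mathcal V(G):=8\int_0^1\tr\bigl(G\Sigma(s)G\,\Xi(s)\bigr)\,ds .
\end{equation}
Altmeyer and Bibinger \cite{AB} obtain a stable limit with this variance under stochastic volatility, for tick frequencies that are H\"older continuous of order greater than $1/2$.

All of these covariance estimators use the time stamps to decide which returns to multiply. Rounded or inaccurate stamps are treated in \cite{CA,MZC}, and one unknown constant shift between two clocks is estimated in \cite{HRY}. In those settings the stamps still supply most of the alignment.

\subsection{The SIML estimator and tick time}

The separating information maximum likelihood (SIML) method \cite{KSK} is different in this respect. Okamoto \cite{Ok} studies its initial-noise-adjusted version, which for $n_1=n_2$ reads
\begin{equation}\label{eq:SIML}
\frac2{m}\sum_{\ell=1}^{m}\Bigl(\sum_{k}\sin(\pi\ell x_k^1)\Delta Y_k^1\Bigr)\Bigl(\sum_{k}\sin(\pi\ell x_k^2)\Delta Y_k^2\Bigr),
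\qquad x_k^j:=\frac k{n_j+1}.
\end{equation}
No observation time occurs in this formula. In \cite{Ok} it is shown to be consistent and, after a bias correction, asymptotically normal at any rate slower than $n^{-1/4}$. These results assume a common equidistant grid. General grids without noise are treated in \cite{ANW}, where the weights are evaluated at the actual times.

Some such restriction is needed. Let
\begin{equation}\label{eq:theta}
\theta_j(t):=\frac{\#\{k:t_k^j<t\}}{n_j+1}
\end{equation}
be the clock of asset $j$, so that $\theta_j=x_k^j$ on $(t^j_{k-1},t^j_k]$. For $b=0$ and bounded deterministic $\Sigma$, the mean of \eqref{eq:SIML} is $\int_0^1\mathcal D(\theta_1,\theta_2)\Sigma^{1,2}ds$, where
\[
\mathcal D(x,y)=\frac2m\sum_{\ell=1}^m\sin(\pi\ell x)\sin(\pi\ell y),\qquad |\mathcal D(x,y)|\le 2\wedge\frac2{m|x-y|}
\]
(see \cite[Section 3.2]{Ok}). If the two clocks converge to limits that differ almost everywhere, this mean tends to zero as $m\to\infty$, whatever the covariance is.

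This raises the question of the present paper. Is the failure a feature of formula \eqref{eq:SIML}, or is information really lost when only the order of the ticks within each asset is kept?

\subsection{Estimation from the order of the ticks}

From now on an \emph{estimator} is a function of the $J$ separate lists $(Y_0^j,\dots,Y^j_{n_j})$. It knows neither the times nor the way in which the lists interlace. We obtain the following results.
\begin{enumerate}[{\bf (a)}]
\item (\emph{The rate}; Theorem \ref{thm:rate}.) Suppose that $\Sigma^{1,2}$ is bounded below by a positive constant, the coefficients are bounded, $\sigma$ is $1/2$-H\"older in mean square, and the noise is sub-Gaussian. Then one estimator has mean absolute error $O(n^{-1/4})$, uniformly over all schemes covering $[0,1]$ in which any $\lceil\sqrt n\,\rceil$ consecutive returns span a time of order $n^{-1/2}$. Without noise, and with all gaps of order $1/n$, the error is $O(n^{-1/2})$.
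\item (\emph{The constant}; Theorem \ref{thm:clt}.) Suppose that the tick frequencies are H\"older continuous of some known order $\alpha>0$, $\sigma$ is continuous, $\Sigma$ is positive definite, no $\Sigma^{1,j}$ ever vanishes, and the noise has four moments. Then an estimator of the whole matrix has a stable limit at rate $n^{-1/4}$ with variance \eqref{eq:bound}.
\end{enumerate}
We know of no earlier published estimator that attains either the rate or the constant in this model without time stamps.

The difficulty in (a) is bias. An irregular clock has to be learned afresh in every stretch of length $n^{-1/2}$, so an alignment procedure must be expected to fail on a fixed proportion of the stretches. Covariance is lost on each of them. We accept these failures and cancel their effect.

To this end we replace the overlap indicator in the Hayashi--Yoshida sum by a data-driven weight. If two returns are far apart in real time, then the recent past of one series is correlated with the remote past of the other. A test detects this and sets the weight to $0$. If the two returns are simultaneous, the test can fire only by accident. An accident with the opposite sign of correlation is almost exactly as likely, and in that case we \emph{double} the weight. The weight of a simultaneous pair then has mean one up to $O(n^{-1/4})$, although each test errs with a probability that need not tend to zero.

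Several other ingredients are borrowed. Block averaging before a Hayashi--Yoshida sum follows \cite{CKP}. Maximizing a score over alignments is the idea of dynamic time warping \cite{SC}, and our test is related to the detection of curves and paths in noise \cite{ADH,ACHZ}. Lemma \ref{lem:flat} is an elementary instance of the principle that a Lipschitz graph is flat at most scales \cite{Jo}.

For (b) we localize the contrast of \cite{HRY}. We then use a matrix version of the efficient realized kernel of \cite{BHLS}, with a shrinking flat top as in \cite{Va}. As in \cite{Ok}, all weights vanish at the ends of their windows, so that the initial noise does no harm.

\subsection{Organization of the present paper}

Section 2 constructs the weights and proves (a). Section 3, which is independent of Section 2, proves (b). Section 4 removes the need to know the bounds in (a) and studentizes the limit in (b). Section 5 records the limitations of the results.

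Throughout, $\|\cdot\|_p$ is the $L^p(\PP)$ norm and $|\cdot|$ is the Euclidean norm. We put $\mathcal G_t:=\mathcal F_t\vee\sigma(v_k^j:t_k^j\le t)$, and take $\mathcal G_t$ trivial for $t<0$.

\section{Consistency at the optimal rate}

\subsection{Sampling convention and assumptions}

In this section $J=2$. Fix integers $L\ge2$ and $1\le m\le n_1\wedge n_2$, and put $N:=n/m$.

\begin{assume}\label{ass:A}
\leavevmode
\begin{enumerate}[(i)]
\item $|b|\le L$, $|\sigma|\le L$, $\Sigma^{1,2}\ge1/L$, and $\E|\sigma(t)-\sigma(s)|^2\le L|t-s|$ for all $s,t$.
\item Either $v\equiv0$, or $m\ge\sqrt n$ and, for $j=1,2$ and all real $\lambda$,
\[
\E e^{\lambda v_0^j}\le e^{L\lambda^2/2},\qquad \E(v_0^j)^4\le L\nu_j .
\]
\item For $j=1,2$ we have $t_0^j\le L/N$, $1-t^j_{n_j}\le L/N$, and
\[
\frac1{LN}\le t^j_{i+m}-t^j_i\le\frac LN\qquad(0\le i\le n_j-m).
\]
\end{enumerate}
\end{assume}

Leverage is allowed. A negative covariance is handled by changing the sign of $Y^2$. The constants $c,C>0$ of this section depend only on $L$ and on any moment order involved.

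Let $N_j:=\lfloor(n_j+1)/m\rfloor-1$, and for $0\le k\le N_j$ put
\[
\bar Y_k^j:=\frac1m\sum_{i=km}^{(k+1)m-1}Y_i^j,\qquad
\eta_k^j:=\frac{\sqrt N}m\sum_{i=km}^{(k+1)m-1}v_i^j,\qquad
s_k^j:=Nt^j_{km}.
\]
We work with the normalized returns
\begin{equation}\label{eq:a}
a_k^j:=\sqrt N(\bar Y_k^j-\bar Y^j_{k-1})=\sqrt N\int_0^1\Lambda_k^j\,dX^j+\eta_k^j-\eta^j_{k-1},\qquad1\le k\le N_j .
\end{equation}
Here $\Lambda_k^j=(1-|i/m-k|)_+$ on $(t^j_{i-1},t^j_i]$, and $\Lambda_k^j=0$ outside $(t_0^j,t^j_{n_j}]$. For all other integers $k$ we set $a_k^j=0$ and $\Lambda_k^j=0$.

We call $Nt$ the \emph{rescaled time} and write $\mathcal H_s:=\mathcal G_{s/N}$. The following facts are immediate from the definitions.
\begin{enumerate}[(P1)]
\item $s_0^j\le L$. For $1\le k\le N_j$, both $s_k^j-s^j_{k-1}$ and $N\int\Lambda_k^j\,dt$ lie in $[1/L,L]$.
\item The variable $a_k^j$ involves only increments and noise from $[t^j_{(k-1)m},t^j_{(k+1)m-1}]$. In rescaled time this interval lies in $[s^j_{k-1},s_k^j+L]$. Two such intervals of one asset are disjoint if their indices differ by at least $2$.
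\item $0\le\sum_k\Lambda_k^j\le1$, and the sum equals $1$ on $[t^j_m,t^j_{N_jm}]$.
\item The $\eta_k^j$ are independent of each other and of $W$, and $\E e^{\lambda\eta_k^j}\le e^{L\lambda^2/2}$.
\end{enumerate}
In particular $\|a_k^j\|_p\le C$ for every $p<\infty$, and the drift contributes at most $L^2N^{-1/2}$ to $a_k^j$. Put
\[
c_{kl}:=N\int_0^1\Lambda_k^1\Lambda_l^2\,\Sigma^{1,2}\,dt\in[0,C],\qquad\delta_{kl}:=s_l^2-s_k^1 .
\]
Call $(k,l)$ \emph{near} if $|\delta_{kl}|\le2L$. There are at most $CN$ near pairs, and $c_{kl}=0$ for all other pairs. A near pair satisfies $l/L\le s_l^2\le s_k^1+2L\le4Lk$, and symmetrically. It therefore belongs to the known set
\[
\mathcal A:=\{(k,l):1\le k\le N_1,\ 1\le l\le N_2,\ l\le4L^2k,\ k\le4L^2l\}.
\]

\subsection{Tubes and the concentration lemma}

Let $M\ge2L^2$ be an integer, to be fixed in Lemma \ref{lem:conc}, and set
\[
B:=8L^2,\qquad \gamma:=\frac1{6L^2},\qquad R:=4M^2,\qquad D_r:=M^RB^r\quad(r\ge0).
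\]
For $D\in\{D_0,D_1,\dots\}$, the \emph{box} of size $D$ is $\{1,\dots,D\}\times\{1,\dots,(B^4-B)D\}$.

Take a width $w\in\{1,M,\dots,M^{R-1}\}$. Let $p:[0,D]\to\mathbb R$ be continuous and linear between consecutive multiples of $Mw$, with values in $w\mathbb Z$ at these multiples. Suppose that $p(0)\in[0,B^4D]$ and that all slopes lie in $[1/(2L^2),2L^2]$. The \emph{tube} determined by $(w,p)$ is the intersection of the box with
\begin{equation}\label{eq:tube}
\bigcup_{i=1}^{D/w}\ \bigl((i-1)w,iw\bigr]\times\bigl[p(iw)-7L^2w,\ p(iw)+7L^2w\bigr].
\end{equation}
The number of tubes of width $w$ is at most
\begin{equation}\label{eq:count}
(B^4D+1)(2L^2M)^{D/(Mw)} .
\end{equation}
For large $M$ this family is small. It nevertheless captures half of every bi-Lipschitz curve.

\begin{lemma}[Flatness at some scale]\label{lem:flat}
Let $\phi:[0,D]\to\mathbb R$ be continuous and linear between integers, with slopes in $[L^{-2},L^2]$ and $\phi(0)\in[0,B^4D]$. Then there is a tube which, for at least $D/2$ values of $k$, contains all points $(k,l)$ of the box with $|l-\phi(k)|\le2L^2$.
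\end{lemma}

\begin{proof}
Let $\phi_e$ interpolate $\phi$ linearly at the multiples of $M^e$, for $0\le e\le R$. The derivatives $\phi_e'$ are averages of $\phi'$ over nested partitions. Their successive differences are therefore orthogonal in $L^2[0,D]$, and
\[
\sum_{e<R}\int_0^D(\phi_e'-\phi_{e+1}')^2\le L^4D .
\]
By Cauchy--Schwarz, some $e<R$ satisfies $\int_0^D|\phi_e'-\phi'_{e+1}|\le L^2D/(2M)$. Put $w=M^e$.

There are $D/(Mw)$ cells of length $Mw$. On at least half of them the integral of $|\phi_e'-\phi'_{e+1}|$ is at most $L^2w$. The two interpolants agree at the ends of a cell, and $|\phi-\phi_e|\le L^2w$ everywhere. Hence $|\phi-\phi_{e+1}|\le2L^2w$ on these cells.

Obtain $p$ from $\phi_{e+1}$ by rounding its values at the knots down to $w\mathbb Z$. This changes the values by at most $w$ and the slopes by at most $1/M\le1/(2L^2)$, so $(w,p)$ determines a tube. If $k\in((i-1)w,iw]$ lies in one of the chosen cells and $|l-\phi(k)|\le2L^2$, then
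\[
|l-p(iw)|\le2L^2+2L^2w+w+2L^2w\le7L^2w .\qedhere
\]
\end{proof}

\begin{lemma}[Concentration]\label{lem:conc}
One can choose $M$ and $N_0$, depending only on $L$, with the following property. For $N\ge N_0$, every $D\in\{D_r\}$ and all integers $k_0,l_0$, the event
\begin{equation}\label{eq:good}
\Bigl|\sum_{(k,l)\in(k_0,l_0)+\Gamma}(a_k^1a_l^2-c_{kl})\Bigr|\le\gamma D\quad\text{for all tubes }\Gamma
\end{equation}
fails with probability at most $Ce^{-cD}$. The same holds with the assets interchanged. Only the bounds $|b|,|\sigma|\le L$, the last expression in \eqref{eq:a}, and {\rm(P1)--(P4)} are used.
\end{lemma}

\begin{proof}
Until the last paragraph of the proof, constants do not depend on $M$. Fix a tube of width $w$. By \eqref{eq:tube}, the sum of $a_k^1a_l^2$ over its translate is $\sum_iA_i^1A_i^2$, where $A_i^j$ is a sum of $a_k^j$ over an interval of at most $15L^2w$ indices. By \eqref{eq:a},
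\[
A_i^j=Z_i^j(1)+\zeta_i^j+O(wN^{-1/2}).
\]
Here $Z_i^j$ is a continuous $\{\mathcal F_t\}$-martingale with $\langle Z_i^j\rangle_1\le Cw$, the variable $\zeta_i^j$ is a difference of two of the $\eta_k^j$, and the last term comes from the drift. The sum of $c_{kl}$ over the $i$th rectangle is $\langle Z_i^1,Z_i^2\rangle_1$.

Split the indices $i$ into residue classes modulo $32L^4$, and work within one class. Because $p'\ge1/(2L^2)$, the index intervals of either asset are then at distance at least $2$ from one another. By (P2), for each $j$ the martingales $Z_i^j$ move on disjoint time intervals, and the $\zeta_i^j$ are independent. Put
\[
Q:=\sum_{j=1}^2\sum_i\Bigl(\sup_tZ_i^j(t)^2+(\zeta_i^j)^2\Bigr).
\]
The exponential martingale inequality shows that $\exp\{\sup_tZ_i^j(t)^2/(Cw)\}$ has conditional mean at most $2$ at the start of the interval on which $Z_i^j$ moves. By (P4), also $\E\exp\{(\zeta_i^j)^2/(Cw)\}\le2$. Apply successive conditioning and Markov's inequality to each of the four sums in $Q$. This gives
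\[
\PP(Q>C_1D)\le4e^{-D/w}
\]
for some $C_1=C_1(L)$.

By It\^o's formula, the centered sum over the class is, apart from drift terms,
\[
\sum_i\int Z_i^1dZ_i^2+\sum_i\int Z_i^2dZ_i^1+\sum_i\zeta_i^1\bigl(Z_i^2(1)+\zeta_i^2\bigr)+\sum_i\zeta_i^2Z_i^1(1).
\]
Each of these four sums $T$ satisfies $\E\exp(\lambda T-C\lambda^2wQ)\le1$ for all real $\lambda$. Indeed, the first two are terminal values of continuous martingales with bracket at most $CwQ$. For the third, condition on $(W,\eta^2)$ and use (P4). For the fourth, condition on $W$. Optimizing in $\lambda$ gives, for every $\epsilon>0$,
\[
\PP(|T|>\epsilon D,\ Q\le C_1D)\le2e^{-c\epsilon^2D/w}.
\]
On $\{Q\le C_1D\}$, the drift terms total at most $CD(\sqrt{w/N}+w/N)$ by Cauchy--Schwarz. Now sum over the classes. If $w/N$ is small enough, the fixed tube violates \eqref{eq:good} with probability at most $Ce^{-c_0D/w}$, where $c_0=c_0(L)$.

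Choose $M\ge2L^2$ with $M^{-1}\log(2L^2M)\le c_0/2$, and then $N_0$ so that $M^R/N_0$ is small enough. By \eqref{eq:count}, the probability that some tube violates \eqref{eq:good} is at most $CR(B^4D+1)\exp\{-c_0D/(2M^R)\}$.
\end{proof}

\subsection{Construction and decay of the weights}

For $x\in\mathbb R^D$ and $y\in\mathbb R^{(B^4-B)D}$, define
\[
S(x,y):=\max_{\Gamma}\frac1D\sum_{(k,l)\in\Gamma}x_ky_l,\qquad
\Psi(x,y):=\varphi(S(x,y))-\varphi(S(-x,y)).
\]
The maximum runs over all tubes, and $\varphi(z):=1\wedge(z/\gamma-1)_+$. Thus $|\Psi|\le1$, and
\begin{equation}\label{eq:Psi}
\Psi(-x,y)=-\Psi(x,y),\qquad|\Psi(x,y)-\Psi(x',y)|\le C|x-x'|\,|y| .
\end{equation}
Write $a^j(i,i']:=(a^j_{i+1},\dots,a^j_{i'})$, and set
\[
\psi_{kl}^r:=\begin{cases}
\Psi\bigl(a^1(k-2D_r,k-D_r],\ a^2(l-D_{r+4},l-D_{r+1}]\bigr),&r\text{ even},\\[2pt]
\Psi\bigl(a^2(l-2D_r,l-D_r],\ a^1(k-D_{r+4},k-D_{r+1}]\bigr),&r\text{ odd}.
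\end{cases}
\]
Each test compares the recent past of one series with a more remote past of the other. It vanishes as soon as $D_r\ge k\vee l$. The weights and the estimator are
\begin{equation}\label{eq:est1}
g_{kl}:=\prod_{r\ge0}(1-\psi^r_{kl}),\qquad
\hat V_L:=\frac1N\sum_{(k,l)\in\mathcal A}g_{kl}\,a_k^1a_l^2 .
\end{equation}
They depend only on the two price lists and on $(m,L)$. In the next three lemmas we assume $N\ge N_0$.

\begin{lemma}[Decay of the weights]\label{lem:decay}
Put $\Pi^r_{kl}:=\prod_{r'>r}(1-\psi^{r'}_{kl})$. For every $p<\infty$ and $(k,l)\in\mathcal A$,
\[
\sup_r\|\Pi_{kl}^r\|_p\le C,\qquad\|g_{kl}\|_p\le Ce^{-c|\delta_{kl}|}.
\]
\end{lemma}

\begin{proof}
Let $E_r$ be the event \eqref{eq:good} for the two windows $(x,y)$ used by $\psi^r_{kl}$. Since all $c_{k'l'}$ are nonnegative, on $E_r$ we have $S(-x,y)\le\gamma$ and hence $0\le1-\psi^r_{kl}\le1$. Off $E_r$ this factor lies in $[0,2]$. Consequently the $p$th power of any product of these factors is at most $1+\sum_r2^{p(r+1)}\mathbf1_{E_r^c}$. By Lemma \ref{lem:conc} this has bounded mean. This proves the first bound, and also the second when $|\delta_{kl}|<3LD_2$.

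Suppose that $\delta:=\delta_{kl}\ge3LD_2$. The case $\delta\le-3LD_2$ is symmetric, with odd $r$ in place of even $r$. Choose the even $r$ for which
\[
3LD_{r+1}\le\delta<3LD_{r+3},
\]
and put $D=D_r$. We show that $\psi^r_{kl}=1$ on $E_r$.

As $(k,l)\in\mathcal A$, we have $\delta\le s_l^2\le2Ll\le8L^3k$, and hence $3D\le k$. Let $k-2D\le k'\le k-D$. Then $s^1_{k'}\ge D_0/L\ge5L$ and $s^1_{k'}+L\le s_l^2$. By (P2) and (P3), $\sum_{l'}\Lambda^2_{l'}=1$ on the support of $\Lambda^1_{k'}$, so that
\begin{equation}\label{eq:row}
\sum_{l'}c_{k'l'}\ge L^{-2}.
\end{equation}
Extend $l'\mapsto s^2_{l'}$ to real arguments by linear interpolation. If $|s^2_{l'}-s^1_{k'}|\le2L$, then
\[
LD_{r+1}\le\delta-2L\le s_l^2-s^2_{l'}\le\delta+2LD+2L<7LD_{r+3}.
\]
By (P1) this gives $l-D_{r+4}<l'\le l-D_{r+1}$. Thus all nonzero terms of \eqref{eq:row} belong to the remote window.

Define $\phi(k')$ by $s^2_{\phi(k')}=s^1_{k'}$. Its increments lie in $[L^{-2},L^2]$, and $c_{k'l'}\ne0$ implies $|l'-\phi(k')|\le2L^2$. After translation of the origin to $(k-2D,\,l-D_{r+4})$, Lemma \ref{lem:flat} applies. Together with \eqref{eq:row}, it gives a tube on which the $c_{k'l'}$ sum to at least $D/(2L^2)=3\gamma D$.

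On $E_r$ we therefore have $S(x,y)\ge2\gamma$ and $S(-x,y)\le\gamma$. Hence $\psi^r_{kl}=1$ and $g_{kl}=0$. It follows that $\|g_{kl}\|_p\le\|g_{kl}\|_{2p}\,\PP(E_r^c)^{1/(2p)}$, and it remains to note that $D\ge c\delta$.
\end{proof}

\subsection{Fluctuation and bias terms}

\begin{lemma}[Fluctuation]\label{lem:fluct}
We have $\E\bigl|\sum_{\mathcal A}g_{kl}(a_k^1a_l^2-c_{kl})\bigr|\le C\sqrt N$.
\end{lemma}

\begin{proof}
Let $\check a_k^j$ be $a_k^j$ with its drift part removed. By Lemma \ref{lem:decay} and (P1), $\sum_{\mathcal A}\|g_{kl}\|_2\le CN$. Replacing the factor $a_k^1a_l^2$ by $\check a_k^1\check a_l^2$ therefore costs at most $C\sqrt N$ in $L^1$. Put
\[
\xi_{kl}:=g_{kl}(\check a_k^1\check a_l^2-c_{kl}),\qquad T=T_{kl}:=s_k^1\vee s_l^2 .
\]
The variable $\xi_{kl}$ is $\mathcal H_{T+L}$-measurable. The weight $g_{kl}$ uses only indices up to $k-D_0$ of the first asset and up to $l-D_0$ of the second. Since $D_0\ge5L^2$, it is $\mathcal H_{T-4L}$-measurable.

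We claim that $\E[\xi_{kl}\mid\mathcal H_{T-4L}]=0$. For a near pair, both returns start no earlier than $T-3L$, and the claim follows from It\^o's isometry and the independence of the noise. For any other pair, $c_{kl}=0$ and one return is known strictly before the other starts. We then condition at an intermediate time later than $T-4L$.

Let $\xi_{(i)}$ be the sum of the $\xi_{kl}$ with $i\le T_{kl}<i+1$. By Lemma \ref{lem:decay} and (P1), $\|\xi_{(i)}\|_2\le C$. Moreover $\xi_{(i)}$ and $\xi_{(i')}$ are orthogonal when $|i-i'|>5L$. Hence $\|\sum_i\xi_{(i)}\|_2\le C\sqrt N$.
\end{proof}

The next lemma is where the oddness of $\Psi$ is used.

\begin{lemma}[Cancellation of the bias]\label{lem:bias}
We have $\E\bigl|\sum_{\mathcal A}(1-g_{kl})c_{kl}\bigr|\le C\sqrt N$.
\end{lemma}

\begin{proof}
We first couple the noise with symmetric variables. By Rio \cite{Ri}, if $V_1,\dots,V_m$ are i.i.d.\ with mean $0$ and variance $1$, then the quadratic Wasserstein distance between the law of $m^{-1/2}\sum V_i$ and $\mathcal N(0,1)$ is at most an absolute constant times $(\E V_1^4/m)^{1/2}$. On an extension of the probability space there are thus variables $z_k^j\sim\mathcal N(0,N\nu_j/m)$ with
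\[
\|z_k^j-\eta_k^j\|_2\le CN^{-1/2}.
\]
Here we used Assumption \ref{ass:A}(ii); without noise, take $z_k^j=0$. We construct each $z_k^j$ from its own block of noise and an independent randomization. We add it to the filtration at the last tick of that block.

Telescoping the product in \eqref{eq:est1} gives $1-g_{kl}=\sum_r\psi^r_{kl}\Pi^r_{kl}$. It therefore suffices to prove, for each $r$ and with $D=D_r$, that
\begin{equation}\label{eq:scale}
\E\Bigl|\sum_{(k,l)\text{ near}}c_{kl}\,\Pi^r_{kl}\,\psi^r_{kl}\Bigr|\le Ce^{-cD}\sqrt N .
\end{equation}
Let $r$ be even; the odd case is symmetric. Fix a near pair, write $\psi=\psi^r_{kl}=\Psi(x,y)$ and $\Pi=\Pi^r_{kl}$, and put $s_*:=s_k^1-4LD$.

The vector $y$ and the product $\Pi$ use only indices up to $k-BD$ of the first asset and up to $l-BD$ of the second. By (P1) and (P2), these data are known at rescaled time $s_k^1+3L-8LD\le s_*$. So $y$ and $\Pi$ are $\mathcal H_{s_*}$-measurable. In particular, if $s_*<0$ then $y=0$ and $\psi=0$; we discard such pairs. On the other hand, $x$ involves only rescaled times in $[s_k^1-2LD,s_k^1]$.

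Freeze the coefficients at $t_*:=s_*/N$. Writing $\sigma^1$ for the first row of $\sigma$, obtain $x^*$ from $x$ by replacing each entry $a^1_{k'}$ with $k'\ge1$ by
\[
\sqrt N\int_0^1\Lambda^1_{k'}(t)\,\sigma^1(t_*)\,dW_t+z^1_{k'}-z^1_{k'-1}.
\]
Put $\psi^*:=\Psi(x^*,y)$ and $c^*:=N\Sigma^{1,2}(t_*)\int\Lambda_k^1\Lambda_l^2\,dt$. Assumption \ref{ass:A}(i) and the coupling give
\begin{equation}\label{eq:freeze}
\|x-x^*\|_2\le CDN^{-1/2},\qquad\|c_{kl}-c^*\|_2\le CD^{1/2}N^{-1/2}.
\end{equation}
Given $\mathcal H_{s_*}$, the vector $x^*$ is centered Gaussian. Since $\Psi$ is odd in its first argument,
\begin{equation}\label{eq:odd}
\E[c^*\Pi\psi^*\mid\mathcal H_{s_*}]=0 .
\end{equation}

The windows of $x$ and $y$ are disjoint in time, so all the corresponding $c_{k'l'}$ vanish. Thus $\psi=0$ on the event \eqref{eq:good}. Lemma \ref{lem:conc} also applies to the model in which the first asset has no drift, has diffusion coefficient $\sigma^1(t\wedge t_*)$, and has $z^1$ in place of $\eta^1$. Therefore the event $F:=\{\psi\ne0\}\cup\{\psi^*\ne0\}$ has probability at most $Ce^{-cD}$. By \eqref{eq:Psi}, \eqref{eq:freeze}, Lemma \ref{lem:decay} and H\"older's inequality,
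\begin{align*}
\E|c_{kl}\Pi\psi-c^*\Pi\psi^*|
&\le C\|x-x^*\|_2\|y\|_6\|\Pi\|_6\,\PP(F)^{1/6}+\|c_{kl}-c^*\|_2\|\Pi\|_4\,\PP(F)^{1/4}\\
&\le Ce^{-cD}N^{-1/2}.
\end{align*}
The sum of these errors over the near pairs is at most $Ce^{-cD}\sqrt N$.

Finally, $c^*\Pi\psi^*$ is $\mathcal H_{s_k^1}$-measurable and has $L^2$ norm at most $Ce^{-cD}$. By \eqref{eq:odd}, the variables attached to two near pairs are orthogonal when their values of $s_k^1$ differ by at least $4LD$. Each is thus orthogonal to all but $CD$ of the others. Their sum has $L^2$ norm at most $C\sqrt{ND}\,e^{-cD}$, which proves \eqref{eq:scale}.
\end{proof}

\begin{theorem}[Optimal rate without time stamps]\label{thm:rate}
There is a constant $C(L)$ such that, under Assumption \ref{ass:A},
\[
\E\Bigl|\hat V_L-\int_0^1\Sigma^{1,2}(s)\,ds\Bigr|\le C(L)\sqrt{m/n}.
\]
The bound is of order $n^{-1/4}$ for $m=\lceil\sqrt n\,\rceil$, and of order $n^{-1/2}$ in the noiseless case with $m=1$.
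\end{theorem}

\begin{proof}
For $N<N_0$, the estimator has a bounded number of terms with bounded moments, and the claim is trivial. Otherwise write
\[
N\hat V_L=\sum_{\mathcal A}c_{kl}+\sum_{\mathcal A}g_{kl}(a_k^1a_l^2-c_{kl})-\sum_{\mathcal A}(1-g_{kl})c_{kl}.
\]
All near pairs lie in $\mathcal A$. By (P3) and Assumption \ref{ass:A}(iii), the first sum is therefore $N\int_0^1\Sigma^{1,2}ds+O(1)$. Apply Lemmas \ref{lem:fluct} and \ref{lem:bias} to the other two.
\end{proof}

\begin{rem}
Neither rate can be improved, even with time stamps. For large $L$ the class contains the synchronous Gaussian model with an interval of constant covariances. There the optimal rate is $n^{-1/4}$ with noise \cite{Bi}, and the parametric rate $n^{-1/2}$ without noise.
\end{rem}

\section{Asymptotic normality}

\subsection{Assumptions, estimator and stable limit}

We return to general $J$. In this section $N:=\sqrt n$, constants may depend on the model, and $n$ is large.

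\begin{assume}\label{ass:B}
\leavevmode
\begin{enumerate}[(i)]
\item Almost surely, $b$ is bounded, $\sigma$ is continuous, $\Sigma(t)$ is positive definite for all $t$, and $\Sigma^{1,j}(t)\ne0$ for all $t$ and $j$.
\item $\nu_j>0$ and $\E(v_0^j)^4<\infty$ for all $j$.
\item For each $j$, $n_j/n\to\lambda_j\in(0,\infty)$, and there is a positive probability density $f_j$ on $[0,1]$, H\"older continuous of order $\alpha\in(0,1]$, such that
\begin{equation}\label{eq:S}
\sup_{0\le t-s\le n^{-1/4}}\Bigl|\theta_j(t)-\theta_j(s)-\int_s^tf_j(u)\,du\Bigr|=O(n^{-3/5}).
\end{equation}
\end{enumerate}
\end{assume}

Condition \eqref{eq:S} holds when the times are equally spaced quantiles of $f_j$. For Poisson sampling with intensity proportional to $f_j$, its left side is $O_p(n^{-5/8}\sqrt{\log n})$ by Bernstein's inequality. We take $\mu_j:=\lambda_jf_j$ in \eqref{eq:Xi}. Only $\alpha$, which may be any positive lower bound for the true exponent, is assumed known. Put
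\[
\epsilon:=\alpha/40,\qquad w:=n^{-1/2-\epsilon},\qquad h:=n^{-1/2+8\epsilon}.
\]
Then
\begin{equation}\label{eq:scales}
h^{1+\alpha}+n^{-3/5}=o(w),\qquad h\log n=o(n^{-1/4}).
\end{equation}
Let $\chi(x):=\cos^2(\pi x/2)\mathbf1_{\{|x|\le1\}}$, so that $\sum_{i\in\mathbb Z}\chi(x-i)=1$. Let $\omega$ be a smooth even function with $\mathbf1_{[-1/2,1/2]}\le\omega\le\mathbf1_{(-1,1)}$. The estimator is built in three steps.

\medskip\noindent\emph{Step 1: a common clock.}
For integers $2\le i\le1/h-2$, let $\mathcal P_i$ be the set of lines $p(x)=a+\beta(x-ih)$ such that $a,\beta\in n^{-1}\mathbb Z$, $1/\log n\le\beta\le\log n$, and $p$ maps $[(i-1)h,(i+1)h]$ into $[w,1-w]$. For $j\ge2$, put
\[
T_i^j(p):=\sum_{k,l}\chi\Bigl(\frac{x_k^j}h-i\Bigr)\,\omega\Bigl(\frac{p(x_k^j)-x_l^1}w\Bigr)\Delta Y_k^j\Delta Y_l^1 .
\]
Let $\hat p_i^j$ maximize $|T_i^j|$ over $\mathcal P_i$, with ties broken by a fixed order. Define
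\[
\hat\tau_1(x):=x,\qquad
\hat\tau_j(x):=\sum_i\chi(x/h-i)\,\hat p^j_{i-3}(x)\quad(j\ge2,\ 6h\le x\le1),
\]
and $\hat\tau_j(x):=0$ for $j\ge2$ and $x<6h$. The reconstructed time stamps are $\hat t_k^j:=\hat\tau_j(x_k^j)$.

\medskip\noindent\emph{Step 2: pilot estimates.}
Let $\mathcal I$ be the set of integers in $[\log n,\,1/h-\log n]$. For $i\in\mathcal I$, put
\begin{gather*}
\hat\Sigma_i^{j,j'}:=\frac1h\sum_{k,l}\chi\Bigl(\frac{\hat t_k^j+\hat t_l^{j'}}{2h}-i+3\Bigr)\,\omega\bigl(N(\hat t_k^j-\hat t_l^{j'})\bigr)\Delta Y_k^j\Delta Y_l^{j'},\\
\hat\mu_{j,i}:=\frac1{nh}\sum_k\chi\Bigl(\frac{\hat t_k^j}h-i+3\Bigr),\qquad
\hat\nu_j:=\frac1{2\lceil N\rceil}\sum_{k=1}^{\lceil N\rceil}(\Delta Y_k^j)^2,
\end{gather*}
and $\hat H_i:=\diag(\hat\nu_j/\hat\mu_{j,i})$. Replace $(\hat\Sigma_i,\hat H_i)$ by $(I,I)$ unless both matrices are well defined and positive definite.

\medskip\noindent\emph{Step 3: the kernel.}
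Fix a symmetric $G$. For positive definite $(\Sigma,H)$, let $A:=H^{-1}\Xi$ with $\Xi$ as in \eqref{eq:Xi}. Let $K(x;\Sigma,H)$, $x\ge0$, be the symmetric matrix solving
\begin{equation}\label{eq:ODE}
K''+AK'+K'A^\top+AKA^\top=0,\qquad K(0)=G,\quad K'(0)=0 .
\end{equation}
Give this kernel a short flat top and a distant cutoff, and localize it:
\begin{gather*}
K_i(x):=K\Bigl(\bigl(|x|-\tfrac1{\log n}\bigr)_+;\hat\Sigma_i,\hat H_i\Bigr)\,\omega\Bigl(\frac x{\log n}\Bigr),\\
Q(y,z):=\sum_{i\in\mathcal I}\chi\Bigl(\frac{y+z}{2h}-i\Bigr)K_i\bigl(N(y-z)\bigr).
\end{gather*}
Since $Q$ is linear in $G$, there is a unique symmetric matrix $\hat V^{\rm ef}$ such that, for every symmetric $G$,
\begin{equation}\label{eq:est2}
\tr(G\hat V^{\rm ef})=\sum_{j,j'}\sum_{k,l}Q^{j,j'}(\hat t_k^j,\hat t_l^{j'})\,\Delta Y_k^j\Delta Y_l^{j'} .
\end{equation}

\begin{theorem}[Efficient stable limit without time stamps]\label{thm:clt}
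Under Assumption \ref{ass:B}, for every symmetric $G$,
\[
n^{1/4}\,\tr\Bigl\{G\Bigl(\hat V^{\rm ef}-\int_0^1\Sigma(s)\,ds\Bigr)\Bigr\}\xrightarrow{st.}\mathcal{MN}(0,\mathcal V(G))
\]
relative to $\mathcal F_1$, where $\mathcal V(G)$ is given by \eqref{eq:bound}.
\end{theorem}

The rest of the section is devoted to the proof.

\subsection{Reductions and moment bounds}

We make three reductions.
\begin{enumerate}[(R1)]
\item By truncating $b$ and stopping $\sigma$, we may assume $|b|\le C$, $cI\le\Sigma\le CI$ and $|\Sigma^{1,j}|\ge c$. This changes the model only on an event of arbitrarily small probability.
\item We may assume $f_1\equiv1$. The time change $t\mapsto\int_0^tf_1$ leaves the data, the target and Assumption \ref{ass:B} intact. It divides $\Sigma$ by $f_1$ and multiplies $H$ and $dt$ by $f_1$, so it also preserves $\mathcal V(G)$.
\item We may assume $|v_k^j|\le2n^{1/4}$, with bounded fourth moments and variances tending to $\nu_j$. Indeed, $\max|v_k^j|\le n^{1/4}$ with probability tending to one. On that event, truncating at $n^{1/4}$ and recentering does not change any $\Delta Y_k^j$.
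\end{enumerate}
By adding up \eqref{eq:S} over consecutive intervals, we see that $\theta_j(t)\to\int_0^tf_j$ uniformly, and that
\begin{equation}\label{eq:bilip}
c(t-s)\le\theta_j(t)-\theta_j(s)\le C(t-s)\qquad\text{if }t-s\ge w .
\end{equation}

Put $U_t^j:=N^{-1}\sum_{t_k^j\le t}v_k^j$ and $Z:=(X,U)$. We use the filtration $\{\mathcal G_t\}$. Let $Z^\circ$ be the martingale part of $Z$, and write $\langle Z\rangle$ for its predictable bracket. For a function $a$ on $[0,1]$ with $a(0)=a(1)=0$, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{k=1}^{n_j}a(x_k^j)\Delta Y_k^j=\int a(\theta_j)\,dX^j+\int(\nabla_ja)(\theta_j)\,dU^j ,
\end{equation}
where $\nabla_ja(x):=-N\{a(x+(n_j+1)^{-1})-a(x)\}$ and the integrals are over $[0,1]$. Applying \eqref{eq:parts} in both variables turns each bilinear form above into a sum of four double integrals against components of $Z$. Their kernels are constant on products of tick intervals.

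\begin{lemma}[Moment bounds]\label{lem:mom}
Let $Z',Z''$ be components of $Z$, and let $p\ge4$ and $\ell\ge1/N$.
\begin{enumerate}[(a)]
\item If $\xi$ is predictable and vanishes outside a deterministic interval of length $\ell$, then $\|\int\xi\,dZ'\|_p\le C\sqrt\ell\,\sup_s\|\xi_s\|_p$. The same holds for the components of $Z^\circ$.
\item Let $q$ be a kernel as above, with $|q|\le1$, such that $q(s,u)$ is $\mathcal G_{s\wedge u-1/N}$-measurable. Suppose that $q$ is supported in a deterministic set whose two projections have diameter at most $\ell$ and whose sections have diameter at most $C/N$. Then
\[
\Bigl\|\iint q(s,u)\,dZ'_s\,dZ''_u-\int q(s,s)\,d\langle Z',Z''\rangle_s\Bigr\|_p\le C\sqrt{\ell/N}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $X^j$, use the BDG and Minkowski inequalities. For $U^j$, use the Burkholder--Rosenthal inequality \cite{Bu}: martingale differences $e_k$ satisfy
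\[
\E\Bigl|\sum e_k\Bigr|^p\le C\,\E\Bigl(\sum\E[e_k^2\mid\text{past}]\Bigr)^{p/2}+C\sum\E|e_k|^p .
\]
The interval contains at most $Cn\ell$ ticks, and $\E|v_k^j|^p\le Cn^{(p-4)/4}$. If $\sup_s\|\xi_s\|_p=1$, the right side is therefore at most $C\ell^{p/2}+C\ell N^{-p/2}\le C\ell^{p/2}$.

(b) By the product rule, the double integral is the sum of two iterated integrals and $\int q(s,s)\,d[Z',Z'']_s$. Two applications of (a) bound each iterated integral by $C\sqrt{\ell/N}$.

The process $[Z',Z'']-\langle Z',Z''\rangle$ vanishes unless both components are noise components. In that case it is a martingale with $O(n)$ increments, each bounded by $C/N$ and of variance $O(n^{-2})$. The Burkholder--Rosenthal inequality bounds its contribution by $C/N$.
\end{proof}

\subsection{Accuracy of the clock and of the pilot estimates}

\begin{lemma}[Synchronization]\label{lem:clock}
There are random functions $\tau_j$, equal to $\hat\tau_j$ with probability tending to one, with the following properties.
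\begin{enumerate}[(a)]
\item $\tau_j(x)$ is $\mathcal G_{s-ch}$-measurable whenever $x\le\theta_j(s)+h/4$.
\item If $\theta_j(s)\ge6h$, then $|\tau_j(\theta_j(s))-\theta_1(s)|\le Cw$.
\item If $x\ge6h$ and $|x-\theta_j(s)|\le h$, then $\tau_j'(x)=1/f_j(s)+o(1)$.
\end{enumerate}
The bounds in {\rm(b)} and {\rm(c)} are deterministic and uniform.
\end{lemma}

\begin{proof}
The case $j=1$ is trivial, so fix $j\ge2$. Choose $s_i$ with $|\theta_j(s_i)-ih|\le C/n$. Obtain the line $p_i^*$ from $x\mapsto\theta_1(s_i)+(x-ih)/f_j(s_i)$ by rounding its coefficients to $n^{-1}\mathbb Z$. By \eqref{eq:S}, \eqref{eq:scales} and \eqref{eq:bilip}, we have $p_i^*\in\mathcal P_i$ and, uniformly,
\begin{equation}\label{eq:true}
p_i^*(\theta_j(s))-\theta_1(s)=o(w)\qquad\text{if }|\theta_j(s)-ih|\le5h .
\end{equation}

The four kernels of $T_i^j(p)$ are deterministic and bounded by $Cn^{2\epsilon}\log n$. Their supports have projections of diameter at most $Ch\log n$ and sections of diameter at most $Cw\log n\le C/N$. The only nonzero bracket between assets $j$ and $1$ is $\langle X^j,X^1\rangle$. By Lemma \ref{lem:mom}(b), the difference between $T_i^j(p)$ and
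\[
\bar T_i(p):=\int_0^1\chi\Bigl(\frac{\theta_j}h-i\Bigr)\,\omega\Bigl(\frac{p(\theta_j)-\theta_1}w\Bigr)\Sigma^{1,j}\,ds
\]
is $O(hn^{-2\epsilon}(\log n)^{3/2})$ in every moment norm. There are at most $n^3$ pairs $(i,p)$. By Markov's inequality with a high moment, with probability tending to one all these differences are at most $hn^{-\epsilon}$.

Work on this event. The function $\Sigma^{1,j}$ has constant sign, and for $p=p_i^*$ the factor $\omega$ equals $1$ by \eqref{eq:true}. The maximality of $\hat p_i^j$ thus gives
\[
\int_0^1\chi\Bigl(\frac{\theta_j}h-i\Bigr)\Bigl\{1-\omega\Bigl(\frac{\hat p_i^j(\theta_j)-\theta_1}w\Bigr)\Bigr\}\,ds\le Chn^{-\epsilon}.
\]
Each of the two sets $\{s:\pm(\theta_j(s)-ih)\in[h/4,h/2]\}$ has measure at least $ch$, and the factor $\chi$ is at least $1/2$ on it. Each therefore contains a point at which the factor $\omega$ is nonzero. By \eqref{eq:true}, the affine function $\hat p_i^j-p_i^*$ is bounded by $2w$ at two points on opposite sides of $ih$ and at least $h/2$ apart. Hence $\hat p_i^j$ belongs to the deterministic set
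\[
\mathcal P_i^*:=\{p\in\mathcal P_i:|p(x)-p_i^*(x)|\le42w\text{ for }|x-ih|\le5h\}.
\]

Let $p_i$ maximize $|T_i^j|$ over $\mathcal P_i^*$, with the same rule for ties. Define $\tau_j$ from the $p_i$ as $\hat\tau_j$ was defined from the $\hat p_i^j$. On the above event $\tau_j=\hat\tau_j$.

Property (b) follows from \eqref{eq:true}. For (c), differentiate the defining sum. The slopes of the lines involved are $1/f_j(s)+o(1)$. These lines differ by $O(w)$ at $x$, and $\sum_i\chi'(x/h-i)=0$, so the derivatives of $\chi$ contribute $O(w/h)$.

For (a), note that $p_i$ uses only ticks with $x_k^j\le(i+1)h$ or $x_l^1\le p_i^*((i+1)h)+43w$. By \eqref{eq:true}, these all precede any time $u$ with $\theta_j(u)\ge(i+5/4)h$. The value $\tau_j(x)$ involves only the $p_i$ with $i<x/h-2$. It is thus known at any time $u$ with $\theta_j(u)\ge x-3h/4$, and (a) follows from \eqref{eq:bilip}.
\end{proof}

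From now on we compute Steps 2 and 3 with $\tau_j$ in place of $\hat\tau_j$, keeping the notation. By Lemma \ref{lem:clock} and the choice of $\mathcal I$, all weights in these steps vanish at tick positions $x\le7h$ and at $x=1$. So \eqref{eq:parts} applies, and the jump of $\tau_j$ at $6h$ plays no role.

\begin{lemma}[Pilot estimates]\label{lem:pilot}
We have $\max_{i\in\mathcal I}\bigl(|\hat\Sigma_i-\Sigma(ih)|+|\hat H_i-H(ih)|\bigr)\to0$ in probability. The pair $(\hat\Sigma_i,\hat H_i)$ is $\mathcal G_u$-measurable whenever $\theta_1(u)\ge(i-7/4)h$.
\end{lemma}

\begin{proof}
Consider the pilots before any replacement by $(I,I)$. By Lemma \ref{lem:clock}, the kernels of $h\hat\Sigma_i^{j,j'}$ are bounded and have the measurability required in Lemma \ref{lem:mom}(b). They are supported where $|s-u|\le C/N$ and $|\theta_1(s)-(i-3)h|\le h+C/N$. So $\hat\Sigma_i$ differs from its bracket term by $O((Nh)^{-1/2})=O(n^{-4\epsilon})$ in every $L^p$. By a union bound this error is uniformly small.

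On the diagonal, the factor $\omega$ is locally equal to $1$, because $Nw\to0$. The noise kernel there is thus $O((Nh)^{-2})$. Hence the bracket term is
\[
h^{-1}\int\chi(\theta_1(s)/h-i+3)\,\Sigma(s)\,ds+o(1)=\Sigma(ih)+o(1)
\]
uniformly in $i$, by \eqref{eq:S} and continuity.

Likewise $\hat\mu_{j,i}=\mu_j(ih)+o(1)$ uniformly. The law of large numbers and the bound $\sum_k(\Delta X_k^j)^2=O_p(1)$ give $\hat\nu_j\to\nu_j$ in probability. The last assertion follows from the location of the supports, from Lemma \ref{lem:clock}(a), and from the fact that $\hat\nu_j$ is known at time $C/N$.
\end{proof}

Fix a compact interval in $(0,\infty)$ whose interior contains $1$ and the deterministic bounds for the eigenvalues of $\Sigma$ and $H$. We replace $(\hat\Sigma_i,\hat H_i)$ by $(I,I)$ whenever one of their eigenvalues leaves this interval. With probability tending to one this changes nothing.

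\subsection{Kernel bounds and negligibility of the remainders}

\begin{lemma}[The limiting kernel]\label{lem:K}
The solution of \eqref{eq:ODE} and its first two derivatives are continuous in $(x,\Sigma,H)$. They decay exponentially in $x$, locally uniformly in $(\Sigma,H)$. Moreover,
\[
\int_0^\infty\tr\bigl(K\Sigma K\Sigma+2K'\Sigma K'H+K''HK''H\bigr)\,dx=2\tr(G\Sigma G\Xi).
\]
\end{lemma}

\begin{proof}
Continuity is standard for linear equations. Choose $P$ with $P^\top HP=I$ and $P^\top\Sigma P=\diag(e_j^2)$, where $e_j>0$. Then $P^\top\Xi P=\diag(e_j)$ and $A=P\diag(e_j)P^{-1}$. Write $K=P(\kappa_{jj'})P^\top$. Each entry $\kappa=\kappa_{jj'}$ solves
\[
\kappa''+(e_j+e_{j'})\kappa'+e_je_{j'}\kappa=0,\qquad\kappa'(0)=0 .
\]
The characteristic roots are $-e_j$ and $-e_{j'}$, which gives the decay. Square the equation and integrate by parts to obtain
\[
\int_0^\infty\bigl\{e_j^2e_{j'}^2\kappa^2+(e_j^2+e_{j'}^2)\kappa'^2+\kappa''^2\bigr\}dx=e_je_{j'}(e_j+e_{j'})\kappa(0)^2 .
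\]
Summing over $j,j'$ gives the identity.
\end{proof}

By \eqref{eq:parts}, the right side of \eqref{eq:est2} equals $\iint dZ_s^\top q(s,u)\,dZ_u$ for a $2J\times2J$ kernel with $q(u,s)=q(s,u)^\top$. Put $\delta_n:=2N^{-1}\log n$ and $\mu:=\diag(\mu_j)$. This kernel has three properties.
\begin{enumerate}[(Q1)]
\item $|q(s,u)|\le Ce^{-cN|s-u|}$, and $q(s,u)=0$ for $|s-u|\ge\delta_n$. Moreover $q(s,u)$ is $\mathcal G_{s\vee u-2\delta_n}$-measurable.
\item $q(s,s)=\diag(G,0)$ unless $s$ is within $Ch\log n$ of $\{0,1\}$.
\item In probability, locally uniformly in $(s,x)\in(0,1)\times(0,\infty)$,
\[
q(s,s-x/N)\to\bar q_s(x):=\begin{pmatrix}K&K'\mu^{-1}\\-\mu^{-1}K'&-\mu^{-1}K''\mu^{-1}\end{pmatrix},
\]
where $K=K(x;\Sigma(s),H(s))$ and $\mu=\mu(s)$.
\end{enumerate}

To verify them, note that $K'(0)=0$, so $K_i$ has a Lipschitz derivative. By Lemma \ref{lem:K}, $|K_i|+|K_i'|+|K_i''|\le Ce^{-c|x|}$. By Lemma \ref{lem:clock}(b) and \eqref{eq:S}, the argument of $K_i$ in $q(s,u)$ is $N(s-u)+O(n^{-\epsilon})$ when $|s-u|\le n^{-1/4}$; for larger $|s-u|$ it lies outside the support of $K_i$.

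Write each difference $\nabla_j$ as the integral of a derivative. By Lemma \ref{lem:clock}(c), it differentiates $K_i$ and multiplies it by $\mp1/\mu_j(s)+o(1)$. When it falls on $\chi$, it produces a factor $O(1/(Nh))=o(1)$. This gives the bounds in (Q1) and, with Lemma \ref{lem:pilot}, also (Q3).

The pilot pair $i$ enters $q(s,u)$ only if $\theta_1(s)\ge(i-5/4)h$. The measurability in (Q1) thus follows from Lemmas \ref{lem:clock}(a) and \ref{lem:pilot}, since $\delta_n=o(h)$. Finally, on the diagonal the argument $O(n^{-\epsilon})$ lies in the flat top, where every $K_i$ equals $G$. This gives (Q2).

Define the predictable process $\varrho$ and the martingale $\mathcal M$ by
\[
\varrho_s:=2\sqrt N\int_{[0,s)}q(s,u)\,dZ^\circ_u,\qquad\mathcal M_t:=\int_0^t\varrho_s^\top dZ^\circ_s .
\]
Apply Lemma \ref{lem:mom}(a) on successive intervals of length $1/N$. By (Q1),
\begin{equation}\label{eq:rho}
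\sup_s\|\varrho_s\|_p\le C\quad(p<\infty),\qquad\E[\varrho_s\mid\mathcal G_{s-\delta_n}]=0 .
\end{equation}

\begin{lemma}[Averaging]\label{lem:avg}
Let $\xi^n$ be measurable adapted processes with $\|\xi^n_s\|_2\le C$ and $\E[\xi^n_s\mid\mathcal G_{s-\delta_n}]=0$. Then $\int\xi^n_s\,d\langle U^j\rangle_s\to0$ in $L^2$. Also $\int_0^1\xi^n_s\zeta_s\,ds\to0$ in $L^1$ for every fixed $\zeta\in L^2(ds\otimes\PP)$.
\end{lemma}

\begin{proof}
The variables $\xi_s^n$ and $\xi_u^n$ are orthogonal for $|s-u|\ge\delta_n$. So their integrals over any interval, against $ds$ or against the deterministic measure $d\langle U^j\rangle$, are $O(\sqrt{\delta_n})$ in $L^2$. This proves the first claim, and the second for bounded step processes $\zeta$. These are dense in $L^2(ds\otimes\PP)$, and Cauchy--Schwarz gives the general case.
\end{proof}

By the product rule,
\[
\iint dZ_s^\top q(s,u)\,dZ_u=\int\tr\bigl(q(s,s)\,d[Z]_s\bigr)+2\int dZ_s^\top\int_{[0,s)}q(s,u)\,dZ_u .
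\]
By (Q1) and (Q2), the first term is $\int_0^1\tr(G\Sigma)\,ds+O_p(h\log n)$. The drift part of the inner integral is bounded by $C/N$, so it contributes $O_p(1/N)$. The drift part of the outer integral then contributes $o_p(N^{-1/2})$, by \eqref{eq:rho} and Lemma \ref{lem:avg}. In view of \eqref{eq:scales},
\begin{equation}\label{eq:expand}
n^{1/4}\,\tr\Bigl\{G\Bigl(\hat V^{\rm ef}-\int_0^1\Sigma\,ds\Bigr)\Bigr\}=\mathcal M_1+o_p(1).
\end{equation}

\subsection{Quadratic variation}

\begin{lemma}\label{lem:bracket}
We have $\langle\mathcal M\rangle_1\to\mathcal V(G)$ in probability.
\end{lemma}

\begin{proof}
Put
\[
\Upsilon_s:=\diag\bigl(\Sigma(s),\ \mu(s)H(s)\mu(s)\bigr),\qquad
\Phi_s:=4\int_0^\infty\bar q_s(x)\Upsilon_s\bar q_s(x)^\top dx .
\]
Both processes are bounded, continuous and adapted. By (Q1) and It\^o's isometry,
\[
\Phi_s^n:=\E[\varrho_s\varrho_s^\top\mid\mathcal G_{s-\delta_n}]
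=\E\Bigl[4N\int_{[0,s)}q(s,u)\,d\langle Z\rangle_u\,q(s,u)^\top\Bigm|\mathcal G_{s-\delta_n}\Bigr].
\]
By \eqref{eq:S} and the continuity of $\Sigma$, we have $N(\langle Z\rangle_s-\langle Z\rangle_{s-x/N})\to x\Upsilon_s$, locally uniformly in $s\in(0,1)$ and $x\ge0$. The measure $N\,d\langle Z\rangle$ has bounded mass on intervals of length $1/N$.

By (Q1) and (Q3), the expression inside the last conditional expectation is therefore bounded and converges in probability to $\Phi_s$, locally uniformly in $s\in(0,1)$. Since $\Phi_{s-\delta_n}$ is $\mathcal G_{s-\delta_n}$-measurable and close to $\Phi_s$, we get $\E|\Phi_s^n-\Phi_s|\to0$, boundedly and locally uniformly in $s\in(0,1)$.

Lemma \ref{lem:avg} applies to the entries of $\varrho_s\varrho_s^\top-\Phi_s^n$. Consequently
\[
\langle\mathcal M\rangle_1=\int\tr\bigl(\varrho_s\varrho_s^\top d\langle Z\rangle_s\bigr)
=\int\tr\bigl(\Phi_s\,d\langle Z\rangle_s\bigr)+o_p(1)
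=\int_0^1\tr(\Phi_s\Upsilon_s)\,ds+o_p(1).
\]
Multiplying out the blocks shows that $\tr(\Phi_s\Upsilon_s)$ is four times the integral in Lemma \ref{lem:K}. It thus equals $8\tr(G\Sigma(s)G\Xi(s))$.
\end{proof}

\subsection{Completion of the proof}

The filtration depends on $n$, so we verify stable convergence directly. By (R1), $\mathcal V(G)\le C_0$ for a constant $C_0$. Put
\[
\iota_s:=\mathbf1_{\{\langle\mathcal M\rangle_s\le C_0+1\}},\qquad
\mathcal M':=\int\iota\,d\mathcal M,\qquad
\mathcal E_t:=\exp\bigl(\mathrm iu\mathcal M'_t+\tfrac12u^2\langle\mathcal M'\rangle_t\bigr),
\]
where $u\in\mathbb R$ is fixed. The process $\mathcal E$ is bounded uniformly in $n$. By Lemma \ref{lem:bracket}, $\iota\equiv1$ with probability tending to one.

Between observation times, $d\mathcal E=\mathrm iu\,\mathcal E\,d\mathcal M'$. At each of the $O(n)$ observation times $t$, Taylor's formula and \eqref{eq:rho} give
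\[
\E\bigl|\E[\mathcal E_t-\mathcal E_{t-}\mid\mathcal G_{t-}]\bigr|
\le C\,\E\bigl[|\Delta\mathcal M_t|^3+(\Delta\langle\mathcal M\rangle_t)^2\bigr]\le Cn^{-3/2}.
\]
Let $F$ be bounded and $\mathcal F_1$-measurable. Write $F=\E F+\int_0^1\zeta^\top dW$ with $\zeta\in L^2(ds\otimes\PP)$, and let $\varrho^X$ denote the first $J$ coordinates of $\varrho$. The product rule for $\mathcal E$ and the bounded continuous martingale $\E[F\mid\mathcal F_t]$ yields
\[
\E[F\mathcal E_1]=\E F+\mathrm iu\,\E\int_0^1\iota_s\mathcal E_s\,(\varrho_s^X)^\top\sigma(s)\zeta_s\,ds+O(n^{-1/2}).
\]

The difference $\iota_s\mathcal E_s-\mathcal E_{(s-\delta_n)_+}$ is bounded. It tends to zero in probability, because $\langle\mathcal M\rangle$ has mean increment $O(\delta_n)$ over an interval of length $\delta_n$. By H\"older's inequality and \eqref{eq:rho}, we may therefore replace $\iota_s\mathcal E_s$ by $\mathcal E_{(s-\delta_n)_+}$ in the integral. Lemma \ref{lem:avg}, applied to $\mathcal E_{(s-\delta_n)_+}\varrho_s^X$, then shows that its expectation tends to zero.

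With Lemma \ref{lem:bracket} we obtain $\E[F\exp(\mathrm iu\mathcal M_1+u^2\mathcal V(G)/2)]\to\E F$. Replacing $F$ by $Fe^{-u^2\mathcal V(G)/2}$ gives
\[
\E[Fe^{\mathrm iu\mathcal M_1}]\to\E[Fe^{-u^2\mathcal V(G)/2}].
\]
Together with \eqref{eq:expand}, this proves Theorem \ref{thm:clt}.\qed

\section{Feasible versions}

\subsection{Unknown bounds}

The estimator $\hat V_L$ depends on $L$. A standard intersection of confidence intervals removes this dependence. Take $m=\lceil\sqrt n\,\rceil$, and let $I_L$ be the closed interval with center $\hat V_L$ and radius $2^LC(L)\sqrt{m/n}$. Let $\hat L$ be the least $L\in\{2,\dots,n\}$ for which $\bigcap_{L'=L}^nI_{L'}$ is nonempty, and let $\hat V^{\rm ad}$ be the midpoint of that intersection.

\begin{prop}
Suppose that Assumption \ref{ass:A} holds for all large $n$, with $m=\lceil\sqrt n\,\rceil$ and some unknown $L_0$. Then $\hat V^{\rm ad}-\int_0^1\Sigma^{1,2}ds=O_p(n^{-1/4})$.
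\end{prop}

\begin{proof}
The assumption then holds for every $L\ge L_0$. Fix such an $L$, and let $n\ge L$ be large. By Theorem \ref{thm:rate} and Markov's inequality, the target lies in all of $I_L,\dots,I_n$ with probability at least $1-2^{1-L}$. On that event $\hat L\le L$, so $\hat V^{\rm ad}\in I_L$. The error is then at most $2^{L+1}C(L)\sqrt{m/n}$.
\end{proof}

\subsection{Studentization}

Let $\hat\Xi_i$ be obtained from $(\hat\Sigma_i,\hat H_i)$ as in \eqref{eq:Xi}, and put $\hat{\mathcal V}(G):=8h\sum_{i\in\mathcal I}\tr(G\hat\Sigma_iG\hat\Xi_i)$.

\begin{prop}
Under Assumption \ref{ass:B}, for every symmetric $G\ne0$,
\[
n^{1/4}\,\hat{\mathcal V}(G)^{-1/2}\,\tr\Bigl\{G\Bigl(\hat V^{\rm ef}-\int_0^1\Sigma\,ds\Bigr)\Bigr\}\xrightarrow{d}\mathcal N(0,1).
\]
\end{prop}

\begin{proof}
By Lemma \ref{lem:pilot} and the convergence of Riemann sums, $\hat{\mathcal V}(G)\to\mathcal V(G)>0$ in probability. The claim follows from the stable convergence in Theorem \ref{thm:clt}.
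\end{proof}

\section{Conclusion}

The order of the ticks, which is all that the SIML formula uses, suffices for optimal covariance estimation when the assets are correlated. Under Assumption \ref{ass:A} it gives the optimal rate, with no regularity of the clocks. Under Assumption \ref{ass:B} it gives the variance \eqref{eq:bound} and feasible confidence intervals. That variance is efficient in the sense of \cite{BHMR,AB}: it is the lower bound for deterministic volatility and Gaussian noise. We claim no optimality of the constant outside that model.

Both theorems require exogenous times, noise that is independent across assets, and a spot covariance that does not vanish. The constant $C(L)$ produced by our proof is extremely large, so Theorem \ref{thm:rate} describes the information in the data and is not a proposal for practical use. We have not determined the best constant for clocks without regularity.

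\end{document}
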